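# The number of coupled paths needed for finite-difference estimation of higher-order sensitivities of stochastic reaction networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference estimators of the $n$-th order parameter sensitivities of a stochastic reaction network combine several coupled paths with fixed weights. The general bound available for their variance at step size $\epsilon$ is $O(\epsilon^{1-2n})$. Under growth and smoothness conditions on the propensities, we construct a coupling of $\sum_{j\le n}\binom{n+d-1}{j}$ paths which estimates all $n$-th order sensitivities in $d$ parameters with variance $O(\epsilon^{-n})$. No coupling has a better rate for a bounded integer-valued output with a non-zero $n$-th order sensitivity. We then show that, in the worst case over networks and outputs, this rate is lost with any smaller number of paths in three settings: for Hessians and arbitrary couplings, for one parameter and non-anticipating couplings, and for all $n$ and $d$ and couplings obtained by thinning a common Poisson process. For the Hessian, exactly one path beyond the usual $1+d+d(d+1)/2$ lowers the variance from order $\epsilon^{-3}$ to order $\epsilon^{-2}$. For a birth process with immigration and $n\geq2$, non-anticipating couplings need $2^n$ paths, whereas an anticipating coupling needs only $n+2$.

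---

When a cell holds only a few copies of some molecules, its chemistry is commonly modelled by a stochastic reaction network (SRN), a Markov chain on molecule counts [1]. The derivatives of an expected output with respect to the parameters are called sensitivities. They are needed for robustness analysis and for optimisation, and usually have to be estimated by simulation.

Badolle, Gupta and Khammash [2] derived an integral formula for second-order sensitivities and built an unbiased estimator on it. They obtain the formula as the limit of a second difference of four paths, coupled as proposed by Wolf and Anderson [3], and they leave higher orders for future work. Their assessment of finite differences rests on two figures: a variance $O(\epsilon^{-3})$, and $1+d+d(d+1)/2$ paths per sample of the Hessian ($1+2d^2$ for centred differences). We ask how far these figures can be improved, and what must replace the four-path coupling at higher orders.

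We show that variance $O(\epsilon^{-n})$ is attainable at order $n$, under conditions met by all the examples of [2], with
$$m^*(n,d):=\sum_{j=0}^{n}\binom{n+d-1}{j} \tag{1}$$
paths. Our main results are matching worst-case lower bounds. The number $m^*(2,d)=2+d+d(d+1)/2$ is optimal among all couplings. The number $m^*(n,1)=2^n$ is optimal among non-anticipating couplings. For all $n$ and $d$, the number (1) is optimal among thinning couplings. An example shows that the restriction to non-anticipating couplings cannot be dropped when $n\ge3$.

## 1 Preliminaries

### 1.1 Stochastic reaction networks

We use the notation of [2]. There are $N$ species and $M$ reactions. In state $x\in\mathbb N^N$, reaction $k$ fires at rate $\lambda_k(x,\theta)$ and adds $\zeta_k$ to the state, where $\theta\in\mathbb R^d$. We fix an initial state $x_0$ and a time $T>0$, and write
$$\Psi_\theta(f):=\mathbb E_{x_0}[f(X_\theta(T))].$$
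The sensitivities of order $n\ge1$ form the symmetric tensor $\nabla^n\Psi_\theta(f)$. The space of such tensors has dimension $\binom{n+d-1}{n}$. We use the $\ell^1$ norm for states and the Euclidean norm otherwise.

### 1.2 Estimation of higher-order sensitivities by finite differences

**Stencils.** A *stencil of order $n$ with $m$ paths* consists of a set $I$ of size $m$, nodes $a_i\in\mathbb R^d$ and tensor weights $w_i$ for $i\in I$, such that
$$\sum_{i\in I}w_i\,p(a_i)=\nabla^np\qquad\text{for all polynomials $p$ of degree at most $n$.} \tag{2}$$
Nodes may be repeated. Neither nodes nor weights depend on $\epsilon$. We write $Wu:=\sum_iw_iu_i$ for $u\in\mathbb R^I$, and we multiply vectors in $\mathbb R^I$ entrywise.

No non-zero polynomial of degree at most $n$ vanishes at all the nodes. Otherwise a multiple of it with degree exactly $n$ would contradict (2). Hence every stencil has
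$$m\ge\binom{n+d}{n}. \tag{3}$$

A *coupling* is a joint construction of paths $X_i$, $i\in I$, where $X_i$ starts at $x_0$ and has parameter $\theta+\epsilon a_i$. It may depend on $\epsilon$ in any way. The associated estimator is
$$s^\epsilon:=\epsilon^{-n}WF,\qquad F:=\big(f(X_i(T))\big)_{i\in I}.$$
If $\Psi(f)$ is $C^n$ near $\theta$, then $\mathbb E s^\epsilon\to\nabla^n\Psi_\theta(f)$ by Taylor's theorem, and so
$$\operatorname{Var}s^\epsilon:=\mathbb E|s^\epsilon-\mathbb Es^\epsilon|^2=\epsilon^{-2n}\,\mathbb E|WF|^2-O(1). \tag{4}$$

**Classes of couplings.** A coupling is *non-anticipating* if there is a common filtration in which reaction $k$ of path $i$ has intensity $\lambda_k(X_i(t-),\theta+\epsilon a_i)$. The rates of simultaneous jumps may depend on time and on the entire joint past. The four-path coupling of [2,3] is of this kind.

A *thinning coupling* is a special case. It uses a Poisson random measure on $\mathbb R_+\times\mathcal U$ with intensity $dt\otimes\pi$, and sets $U_{i,k}(x)\subset\mathcal U$ which are disjoint in $k$ and have $\pi$-measure $\lambda_k(x,\theta+\epsilon a_i)$. Path $i$ fires reaction $k$ at an atom $(t,u)$ exactly when $u\in U_{i,k}(X_i(t-))$. Each path can thus be generated separately from the shared noise. Up to equality in law, this class contains the split coupling [4] and the stacked couplings [5,6]. The common reaction path coupling [7] is in general in neither class.

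**Earlier bounds.** For first derivatives, the split coupling has variance $O(\epsilon^{-1})$ [4]. For a single second derivative, Wolf and Anderson [3] give the bound $O(\epsilon^{-3})$. They observe $O(\epsilon^{-2})$ in several examples and defer the question of when it holds. Their scheme already uses two copies of the middle node for a diagonal entry.

Anderson and Ma [6] recently coupled arbitrarily many paths. Under Lipschitz conditions, their Corollary 4.2 gives $O(\epsilon^{1-2n})$ at order $n$. We know of no better general bound for $n\ge3$, and of no earlier lower bound on the number of paths beyond (3).

## 2 Optimal variance and minimal numbers of paths

**Assumption 2.1.** There are a ball $\Theta$ centred at $\theta$ and constants $C,\gamma\ge0$ such that, for all $\xi\in\Theta$, $x\in\mathbb N^N$ and $k$:

- **(A)** $\lambda_k(x,\xi)>0$ implies $x+\zeta_k\in\mathbb N^N$.
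- **(B)** $\sum_{k\in P}\lambda_k(x,\xi)\le C(1+|x|)$, where $P$ is the set of reactions which increase the total population.
- **(C)** $\lambda_k(x,\cdot)\in C^n(\Theta)$, $\lambda_k(x,\xi)\le C(1+|x|)^\gamma$, and
$$|\partial_\xi^\alpha\lambda_k(x,\xi)|\le C(1+|x|)^\gamma\lambda_k(x,\theta)\qquad\text{for }1\le|\alpha|\le n.$$

Parts (A) and (B) are Assumption 2.1 of [2], imposed uniformly near $\theta$. Part (C) holds for mass-action kinetics with positive rate constants.

**Assumption 2.2.** The output $f$ is integer-valued and of polynomial growth. Either $f$ is bounded, or the weights of the stencil have rational entries.

All bounds below are for sufficiently small $\epsilon$. The constants $c,C>0$ and the threshold on $\epsilon$ may depend on the network, $\theta$, $x_0$, $T$, $f$ and the stencil, but not on the coupling. The proofs are in the Appendix.

**Theorem 2.1 (upper bound).** *For all $n$ and $d$ there is a stencil with $m^*(n,d)$ paths and rational weights with the following property. Every network satisfying Assumption 2.1 has a thinning coupling such that, for every $f$ of polynomial growth,*
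$$\mathbb E|s^\epsilon|^2\le C\epsilon^{-n}.$$

**Theorem 2.2 (arbitrary couplings).** *Let Assumptions 2.1 and 2.2 hold, and take any coupling.*

*(a) If $\Psi(f)$ is $C^n$ near $\theta$ and $\nabla^n\Psi_\theta(f)\ne0$, then $\operatorname{Var}s^\epsilon\ge c\epsilon^{-n}$, whatever the number of paths.*

*(b) Let $n=2$ and $m<m^*(2,d)$. Suppose that $\Psi(f)$ and $\Psi(f^2)$ are $C^2$ near $\theta$ and that $\nabla\Psi_\theta(f)\neq0$. If $f$ is bounded, then $\operatorname{Var}s^\epsilon\ge c\epsilon^{-3}$. If $f$ is unbounded, then $\operatorname{Var}s^\epsilon\ge c_\eta\epsilon^{-3+\eta}$ for every $\eta>0$.*

For higher orders we use two mass-action networks, both of which satisfy Assumption 2.1. The first is an enzyme which cycles through $d$ conformations and releases a product:
$$\mathbf S_1\xrightarrow{\theta_1}\mathbf S_2\xrightarrow{\theta_2}\cdots\xrightarrow{\theta_{d-1}}\mathbf S_d\xrightarrow{\theta_d}\mathbf S_1+\mathbf S_{d+1}. \tag{5}$$
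Its rate constants are positive, and it starts from a single molecule of $\mathbf S_1$.

**Theorem 2.3 (thinning couplings).** *Consider network (5) with $f(x)=\mathbb 1\{x_{d+1}\ge\ell\}$, where the integer $\ell$ is large enough in terms of $n$ and $d$. For every stencil of order $n$ with $m<m^*(n,d)$ paths and every thinning coupling,*
$$\operatorname{Var}s^\epsilon\ge c\epsilon^{-n-1}.$$

The second network has one parameter $\theta>0$ and starts from $x_0=0$:
$$\emptyset\xrightarrow{\theta}\mathbf S,\qquad \mathbf S\xrightarrow{1}2\mathbf S. \tag{6}$$

**Theorem 2.4 (non-anticipating couplings).** *Consider network (6) and any stencil of order $n$ with $m$ paths. Let $f(x)=x^p$, where the integer $p$ is large enough in terms of the stencil. Then every non-anticipating coupling satisfies*
$$\operatorname{Var}s^\epsilon\ge c\,\epsilon^{\min(n,\lfloor\log_2m\rfloor)-2n}.$$
*For stencils with rational weights, the same bound holds for the fixed output $f(x)=e^{-x}$.*

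Gaining $k$ powers of $\epsilon$ over independent paths therefore takes at least $2^k$ paths. This obstruction comes from non-anticipation, and not from the laws of the individual paths.

**Theorem 2.5 (anticipation).** *For every $n\ge2$, network (6) has a stencil of order $n$ with $n+2$ paths and rational weights, and a coupling, such that $\mathbb E|s^\epsilon|^2\le C\epsilon^{-n}$ for every $f$ of polynomial growth.*

By (3), the number $n+2$ is within one of the least possible. Gaps between Markovian and general couplings are familiar for coupling times [8]. Here the gap is in the number of paths, and it is exponential in the order of the derivative.

## 3 The Boolean split coupling

### 3.1 Construction of the estimator

**The stencil.** Put $D:=n+d-1$. Choose $v_1,\dots,v_D\in\mathbb Q^d$ so that any $d$ of them are linearly independent, for example $v_j=(1,j,\dots,j^{d-1})$. Let
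$$I:=\{B\subset\{1,\dots,D\}:|B|\le n\},\qquad a_B:=\sum_{j\in B}v_j.$$
Then $|I|=m^*(n,d)$. For $A\in I$ and $u\in\mathbb R^I$, define
$$\Delta_Au:=\sum_{B\subset A}(-1)^{|A\setminus B|}u_B.$$

For $|A|=n$, let $\ell_A$ be a non-zero rational linear form which vanishes on the $d-1$ vectors $v_j$ with $j\notin A$. It vanishes on no other $v_j$. Set
$$h_A:=\frac{\ell_A^{\otimes n}}{\prod_{j\in A}\ell_A(v_j)},\qquad Wu:=\sum_{|A|=n}h_A\,\Delta_Au. \tag{7}$$
This is the dual-basis device of Chung–Yao interpolation [9]. For $|A'|=n$, the value $h_A(v_j:j\in A')$ is $1$ if $A'=A$ and $0$ otherwise. The $\binom Dn$ tensors $h_A$ therefore form a basis, and every symmetric $n$-tensor $H$ equals $\sum_AH(v_j:j\in A)\,h_A$.

If $u_B=p(a_B)$ with $\deg p\le n$, then $\Delta_Au=\nabla^np(v_j:j\in A)$ for $|A|=n$. So (7) satisfies (2).

For the Hessian one can take the unit vectors $e_1,\dots,e_d$ together with $(1,\dots,1)$. The differences $\Delta_A$ then estimate the off-diagonal entries and the row sums.

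**Splitting the reactions.** Following the idea of [4], we divide each reaction into channels. For $A\in I$, let
$$c_{k,A}(x):=\sum_{B\subset A}(-1)^{|A\setminus B|}\lambda_k(x,\theta+\epsilon a_B),\qquad r_k(x):=\lambda_k(x,\theta)-\sum_{A\ne\emptyset}c^-_{k,A}(x),$$
where $c^\pm$ denote positive and negative parts. Reaction $k$ gets a channel $(k,A)$ for each $A\in I$, and a reserve channel $(k,*)$.

If $r_k(x)\ge0$, the channel rates of path $B$ in state $x$ are
$$\lambda^B_{k,\emptyset}=r_k,\qquad \lambda^B_{k,A}=c^+_{k,A}\mathbb 1\{A\subset B\}+c^-_{k,A}\mathbb 1\{A\not\subset B\}\quad(A\neq\emptyset),\qquad\lambda^B_{k,*}=0. \tag{8}$$
Their sum is $\sum_{A\subset B}c_{k,A}(x)$, which equals $\lambda_k(x,\theta+\epsilon a_B)$ by Möbius inversion. If $r_k(x)<0$, the reserve channel carries the whole rate $\lambda_k(x,\theta+\epsilon a_B)$ and the other channels have rate zero.

Each channel has its own independent unit-rate Poisson measure on $\mathbb R_+^2$. At an atom $(t,u)$ of channel $(k,A)$, path $B$ fires reaction $k$ if $u<\lambda^B_{k,A}(X_B(t-))$. This defines a thinning coupling, which depends on neither $f$ nor $T$.

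If the propensities are linear in $\theta$, then $c_{k,A}=0$ for $|A|\ge2$. The construction then mirrors the known expression of derivatives of Poisson functionals through iterated differences [10].

**Bias.** Replace all the $v_j$ by $-v_j$ with probability $1/2$. This cancels the first-order bias and uses no further path per sample. If $\Psi(f)$ is $C^{n+2}$, the average of $R$ samples then has mean-squared error $O(\epsilon^4+\epsilon^{-n}/R)$. This is $O(R^{-4/(n+4)})$ at the best $\epsilon$. With the same bias, the bound of [6] gives $O(R^{-4/(2n+3)})$.

### 3.2 Implementation

**Algorithm 1.** Generate one sample of $s^\epsilon$.

1. Set $t\leftarrow0$ and $X_B\leftarrow x_0$ for all $B\in I$.
2. For each channel, compute $\bar\lambda_{k,A}\leftarrow\max_B\lambda^B_{k,A}(X_B)$. Increase $t$ by an exponential time of rate $\sum_{k,A}\bar\lambda_{k,A}$.
3. If $t>T$, return $\epsilon^{-n}WF$ with $F_B=f(X_B)$.
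4. Choose a channel $(k,A)$ with probability proportional to $\bar\lambda_{k,A}$, and draw $u$ uniformly from $[0,\bar\lambda_{k,A}]$.
5. Add $\zeta_k$ to every $X_B$ with $u<\lambda^B_{k,A}(X_B)$, and go to step 2.

## 4 Examples

**Example 4.1 (constant production).** Take $\emptyset\xrightarrow{\theta}\mathbf S$ with $x_0=0$, $f(x)=x^2$ and $n=2$. Let $X,Y_1,Y_2$ be independent Poisson variables with means $\theta T,\epsilon T,\epsilon T$.

Three stacked paths end at $X$, $X+Y_1$ and $X+Y_1+Y_2$. The variance is then asymptotic to $2T\,\mathbb E[(2X+1)^2]\,\epsilon^{-3}$.

The Boolean split coupling adds a path ending at $X+Y_2$. The estimator becomes $2Y_1Y_2/\epsilon^2$, with variance exactly $4T^2\epsilon^{-2}+8T^3\epsilon^{-1}$.

**Example 4.2 (the networks of [2]).** All three satisfy Assumption 2.1. For the toggle switch, part (C) holds because the basal production rates are positive. The numbers of paths per sample of the Hessian are as follows.

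| Network | $d$ | Non-centred | Centred | Theorem 2.1 |
|---|---|---|---|---|
| Gene expression | 4 | 15 | 33 | 16 |
| Antithetic controller | 7 | 36 | 99 | 37 |
| Toggle switch | 10 | 66 | 201 | 67 |

In the gene expression network started empty, the moments are smooth in $\theta$, and the mean protein count is positive and proportional to the transcription rate $\theta_1$. Both classical stencils estimate the second derivative in $\theta_1$ from three paths. Apply Theorem 2.2(b) to this parameter alone. It shows that no coupling of the 15 or the 33 paths has variance $O(\epsilon^{-3+\eta})$ for any $\eta>0$. The 16 paths of Section 3 give $O(\epsilon^{-2})$.

## 5 Summary and Outlook

The four-path coupling behind the second-order formula of [2] has an analogue at every order, with variance $O(\epsilon^{-n})$ under Assumption 2.1. We determined the worst-case number of paths needed for this rate for Hessians under arbitrary couplings, for one parameter under non-anticipating couplings, and in general under thinning couplings.

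The lower bounds concern fixed stencils as $\epsilon\to0$, and their constants are not optimised. They count paths rather than running time, since paths which coincide can share work. They do not apply to estimators with random weights, such as the Girsanov estimator or the Double Bernoulli Path Algorithm of [2]. We do not know whether (1) is optimal among all non-anticipating couplings when $n\ge3$ and $d\ge2$.

## A Appendix

We need two lemmas. The first uses the following case of the Kruskal–Katona theorem [11,12]: if $D\ge n\ge k$ are integers, then any family of at least $\binom Dn$ sets of size $n$ has at least $\binom Dk$ distinct subsets of size $k$. The passage from Boolean functions to set systems through standard monomials is also classical (see [13]).

**Lemma A.1.** *Let $b_1,\dots,b_R\in\{0,1\}^I$. Let $H_k\subset\mathbb R^I$ be the span of the products of at most $k$ of them, including the empty product $\mathbf 1$. If $\dim H_n-\dim H_{n-1}\ge\binom Dn$ for an integer $D\ge n$, then $|I|\ge\sum_{k=0}^n\binom Dk$.*

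*Proof.* Order the monomials in $R$ variables by degree and then lexicographically. Call a monomial *standard* if its value at $(b_1,\dots,b_R)$ is not a linear combination of the values of smaller monomials. The standard monomials of degree at most $k$ give a basis of $H_k$.

Multiples of a non-standard monomial are non-standard, and squares of variables are non-standard because $b_j^2=b_j$. The standard monomials therefore correspond to a family of subsets of $\{1,\dots,R\}$ which is closed under taking subsets. This family has at most $|I|$ members, and at least $\binom Dn$ of them have size $n$. By the Kruskal–Katona theorem, at least $\binom Dk$ have size $k$, for each $k\le n$. ∎

**Lemma A.2.** *Let $\sigma$ be a stopping time of a jump process with intensities, and let a class of good jumps be specified at time $\sigma$. Suppose that, until the next jump, the total intensity is at most $\Lambda$ and the good jumps have intensity at least $g$. Conditionally on the past at $\sigma$, there is no jump in $(\sigma,\sigma+h]$ with probability at least $e^{-\Lambda h}$. The next jump is good and falls in this interval with probability at least $ghe^{-\Lambda h}$.*

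*Proof.* Let $\varphi(s)$ be the conditional probability of no jump in $(\sigma,\sigma+s]$. The compensation formula shows that $\varphi$ is absolutely continuous with $\varphi'\ge-\Lambda\varphi$. It also shows that the second probability is at least $g\int_0^h\varphi(s)\,ds$. ∎

### Proof of Theorem 2.1

Use the stencil and coupling of Section 3, with $\epsilon\le1$. Give channel $(k,A)$ the *cost* $|A|$, with the convention $|*|:=n$.

**Step 1. Costly channels are slow.** For $\emptyset\neq A\in I$,
$$c_{k,A}(x)=\epsilon^{|A|}\int_{[0,1]^A}\nabla^{|A|}\lambda_k\Big(x,\theta+\epsilon\sum_{j\in A}t_jv_j\Big)(v_j:j\in A)\,dt.$$
By (C), $|c_{k,A}(x)|\le C\epsilon^{|A|}(1+|x|)^\gamma\lambda_k(x,\theta)$. In particular, $r_k(x)<0$ forces $C\epsilon(1+|x|)^\gamma>1$. The rate of the reserve channel is thus at most $C(1+|x|)^\gamma\big(C\epsilon(1+|x|)^\gamma\big)^n$. With $Q:=(n+1)\gamma$, every channel of positive cost satisfies
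$$\lambda^B_{k,A}(x)\le C\epsilon^{|A|}(1+|x|)^Q. \tag{9}$$

**Step 2. The estimator vanishes at cost below $n$.** Call an atom *used* if some path fires at it. Let $\kappa(t)$ be the minimum of $n$ and the total cost of the atoms used up to time $t$.

Suppose $\kappa(T)<n$. Then no reserve atom has been used, and the union $J$ of the labels $A$ of the used atoms has fewer than $n$ elements. If $B\cap J=B'\cap J$, then (8) and induction over the used atoms give $X_B=X_{B'}$ on $[0,T]$.

Given $A$ of size $n$, choose $j\in A\setminus J$. For each $B\subset A\setminus\{j\}$, the terms $B$ and $B\cup\{j\}$ of $\Delta_AF$ cancel. Hence $WF=0$.

**Step 3. Cost $n$ is rare.** Fix $p\ge1$ and put
$$V:=1+\sum_B|X_B|,\qquad \Phi:=\epsilon^{-\kappa}V^{p+(n-\kappa)Q}.$$
Let $\mathbb L$ be the generator of the Markov chain $((X_B)_B,\kappa)$. Each used atom changes $V$ by a bounded amount. There are two kinds of used atoms.

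- An atom which leaves $\kappa$ unchanged can increase $\Phi$ only if its reaction lies in $P$. By (B), such atoms have total rate at most $CV$. Each increases $\Phi$ by at most $C\Phi/V$.
- An atom of channel $(k,A)$ which raises $\kappa$ does so by between $1$ and $|A|$. The new value of $\Phi$ is at most $C\epsilon^{-|A|}V^{-Q}\Phi$. By (9), the rate of such atoms is at most $C\epsilon^{|A|}V^Q$.

Thus $\mathbb L\Phi\le C\Phi$, with $C$ independent of $\epsilon$. Stop the chain when $V$ exceeds a given level, and apply Dynkin's formula and Gronwall's inequality. Since $\Phi\ge V$, letting the level grow shows that the chain does not explode. Fatou's lemma gives $\mathbb E\Phi(T)\le C$. Therefore
$$\mathbb E\big[V(T)^p\,\mathbb 1\{\kappa(T)=n\}\big]\le C\epsilon^n.$$
For $p$ large enough we have $|WF|^2\le CV(T)^p$. Step 2 now gives $\mathbb E|WF|^2\le C\epsilon^n$. ∎

### Proof of Theorem 2.2

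By Assumption 2.2, $WF$ takes values in a finite set or in a lattice. So there is a $\delta>0$ such that
$$WF\ne0\quad\Longrightarrow\quad|WF|\ge\delta. \tag{10}$$

**Step 1. Part (a).** We have $\mathbb E|WF|^2\ge\delta\,|\mathbb EWF|\ge c\epsilon^n$. Now apply (4).

**Step 2. A pointwise inequality for part (b).** Since $m^*(2,d)=\binom{d+2}2+1$, the bound (3) forces $m=\binom{d+2}2$. Evaluation at the nodes is then a bijection from polynomials of degree at most two onto $\mathbb R^I$. By (2), $WF=0$ implies $F_i=\alpha+\langle\beta,a_i\rangle$ for some $\alpha\in\mathbb R$ and $\beta\in\mathbb R^d$. In that case (2) also gives $W(F^2)=2\beta\beta^{\mathsf T}$.

Put $\operatorname{osc}F:=\max_iF_i-\min_iF_i$, which is an integer. On $\{WF=0\}$,
$$\operatorname{tr}W(F^2)=2|\beta|^2\ge c(\operatorname{osc}F)^2\ge c\operatorname{osc}F.$$
For any integer vector $F$, both $\operatorname{osc}F$ and $|\operatorname{tr}W(F^2)|$ are at most $C|F|^2$. Hence, in all cases,
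$$c\operatorname{osc}F\le\operatorname{tr}W(F^2)+C|F|^2\,\mathbb 1\{WF\ne0\}. \tag{11}$$

**Step 3. Expectations.** The nodes do not lie in an affine hyperplane, and $\nabla\Psi_\theta(f)\ne0$. So
$$\mathbb E\operatorname{osc}F\ge\max_{i,j}|\mathbb EF_i-\mathbb EF_j|\ge c\epsilon.$$
Since $\Psi(f^2)$ is $C^2$, we have $\mathbb EW(F^2)=O(\epsilon^2)$. Inequality (11) gives
$$\mathbb E\big[|F|^2\,\mathbb 1\{WF\ne0\}\big]\ge c\epsilon.$$

If $f$ is bounded, it follows that $\mathbb P(WF\ne0)\ge c\epsilon$. In general, all moments of $F$ are bounded uniformly in $\epsilon$, because by (B) the generator of each path maps $(1+|x|)^p$ to at most $C_p(1+|x|)^p$. Hölder's inequality then gives $\mathbb P(WF\ne0)\ge c_\eta\epsilon^{1+\eta}$. It suffices to consider $\eta<1$, and the conclusion follows from (10) and (4). ∎

### Proof of Theorem 2.3

The state of (5) is determined by the number $y$ of reactions fired so far. The only reaction then enabled is reaction $j(y):=1+(y\bmod d)$. Take $\ell\ge n\,2^{2^{m^*(n,d)}}$ and put $L:=d\ell$, so that $f=\mathbb 1\{y\ge L\}$. The function $\Psi(f)$ is smooth, since it is a transition probability of the finite chain stopped at $L$.

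Suppose the theorem fails for some stencil with $m<m^*(n,d)$. By (4), there is a sequence $\epsilon\to0$, with thinning couplings, along which
$$\mathbb E|WF|^2=o(\epsilon^{n-1}). \tag{12}$$

**Step 1. Joint jump rates.** Write $U_i(y)$ for the set of marks at which path $i$ fires in state $y$. For non-empty $S\subset I$, let $U^S(y)$ consist of the marks which lie in $U_i(y)$ exactly for the indices $i\in S$. Put $q_y(S):=\pi(U^S(y))$. Let $a^{(j)}\in\mathbb R^I$ list the $j$-th coordinates of the nodes. Then
$$\sum_Sq_y(S)\mathbf 1_S=\theta_{j(y)}\mathbf 1+\epsilon\,a^{(j(y))}. \tag{13}$$

Pass to a subsequence along which $q_y(S)$ and $q_y(S)/\epsilon$ converge in $[0,\infty]$ for all $S$ and all $y<L$. Call $S$ *frequent at $y$* if the first limit is positive, and *available at $y$* if the second is. Frequent sets are available.

The limit of (13) shows that $\mathbf 1$ is a linear combination of indicators of sets frequent at $y$. Next, reduce (13) modulo the span of the indicators of sets available at $y$, divide by $\epsilon$ and take the limit. This shows that $a^{(j(y))}$ lies in that span.

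**Step 2. Products of indicators.** Fix non-empty sets $S_0,\dots,S_{L-1}\subset I$. The set $U':=\bigcup_{i\in I,\,y<L}U_i(y)$ has measure at most $C$. Consider the event that $[0,T]\times U'$ contains exactly $L$ atoms, and that their marks lie, in time order, in $U^{S_0}(0),\dots,U^{S_{L-1}}(L-1)$. Its probability is
$$e^{-T\pi(U')}\frac{T^L}{L!}\prod_{y<L}q_y(S_y).$$
On this event a path reaches $L$ if and only if it fires at all $L$ atoms. Hence $F=\prod_y\mathbf 1_{S_y}$.

Suppose each $S_y$ is available at $y$, and all but at most $n-1$ of them are frequent. The event then has probability at least $c\epsilon^{n-1}$. By (12),
$$W\Big(\prod_{y<L}\mathbf 1_{S_y}\Big)=0. \tag{14}$$

**Step 3. Removing the dependence on the state.** There are at most $2^{2^m}$ families of subsets of $I$, and $\ell$ states $y<L$ with any given value of $j(y)$. So for each $j$, some family $\mathcal A_j$ is the family of available sets at $n$ or more of the states with $j(y)=j$. Let $H_k$ be the span of the products of at most $k$ indicators of sets in $\mathcal A:=\bigcup_j\mathcal A_j$.

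Take at most $n-1$ sets from $\mathcal A$, and place them at distinct states where they are available. Equation (14) holds for every choice of frequent sets at the remaining states. By Step 1 and linearity in each factor, we may replace each of those remaining factors by $\mathbf 1$. Thus $W$ vanishes on $H_{n-1}$.

**Step 4. Counting.** By Step 1, every $a^{(j)}$ lies in $H_1$. So $(p(a_i))_i\in H_n$ whenever $\deg p\le n$. By (2), $W$ maps $H_n$ onto the space of symmetric $n$-tensors. Together with Step 3, this gives
$$\dim H_n-\dim H_{n-1}\ge\binom{n+d-1}n.$$
Lemma A.1 yields $m\ge m^*(n,d)$, a contradiction. ∎

### Proof of Theorem 2.4

With parameter $\xi$, network (6) is a pure birth process with rate $\xi+x$. Its law at time $T$ is the negative binomial distribution
$$p_\xi(y)=e^{-\xi T}(1-e^{-T})^y\,\frac{\xi(\xi+1)\cdots(\xi+y-1)}{y!}. \tag{15}$$
In particular, $\Psi(f)$ is smooth for the outputs considered.

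We will repeatedly drive apart two portions of a group of paths and keep the smaller one. Each such round will cost at most one factor $\epsilon$ in probability.

**Step 1. Notation.** For $G\subset I$, let $\mu_r(G):=\sum_{i\in G}w_ia_i^r$, with $0^0=1$. The *order* of $G$ is the least $r$ with $\mu_r(G)\ne0$. By (2), $I$ has order $n$. Let $\delta$ and $\Gamma$ be the smallest and largest non-zero values of $|\mu_r(G)|$ over all $G\subset I$ and $r\le n$.

Say that $G$ is *$L$-isolated* if $|X_i-X_{i'}|>L$ for all $i\in G$ and $i'\notin G$. Put $k:=\min(n,\lfloor\log_2m\rfloor)$, which is at least $1$ by (3). Set $L_k:=0$. For $j=k,\dots,1$, choose an integer $J_j>m\Gamma L_j/\delta$ and set $L_{j-1}:=L_j+J_j$.

We will follow at most $\sum_jJ_j=L_0$ jumps of the joint process. All coordinates therefore stay in $\{0,\dots,L_0\}$, and the total jump intensity is at most a constant $\Lambda$.

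For non-empty $S\subset I$, let $N_S$ count the times at which exactly the paths in $S$ jump. Then $\sum_{S\ni i}N_S=X_i$. Since the coupling is non-anticipating, each $N_S$ has an absolutely continuous compensator. The intensities $q_t(S)\ge0$ satisfy, almost surely for almost every $t$,
$$\sum_{S\ni i}q_t(S)=\theta+\epsilon a_i+X_i(t-). \tag{16}$$

**Step 2. One round.** Round $j$ starts at a stopping time, with an $L_{j-1}$-isolated group $G$ of order $r\in\{1,\dots,n\}$.

**Step 2.1. A quantity which is forced to grow.** Define
$$Z:=\sum_{i\in G}w_ia_i^{r-1}X_i.$$
A jump of the set $S$ changes $Z$ by $\mu_{r-1}(S\cap G)$. From (16) and $\mu_{r-1}(G)=0$ we obtain
$$\sum_Sq_t(S)\,\mu_{r-1}(S\cap G)=Z+\epsilon\mu_r(G). \tag{17}$$
If $Z=0$, the right-hand side has modulus at least $\delta\epsilon$. If $Z\neq0$ and $\epsilon$ is small, it has the sign of $Z$ and modulus at least $c$, because $Z$ ranges over a finite set independent of $\epsilon$.

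Call a jump *good* if it changes $Z$ by a non-zero amount with the sign of the right-hand side of (17). A good jump increases $|Z|$ by at least $\delta$. By (17), good jumps have total intensity at least $|Z+\epsilon\mu_r(G)|/\Gamma$. This is always at least $c\epsilon$, and it is at least $c$ after the first good jump.

The round *succeeds* if its first $J_j$ jumps are good and each waiting time is at most $T/L_0$. By Lemma A.2, it succeeds with conditional probability at least $c\epsilon$.

**Step 2.2. Halving the group.** After a successful round, $|Z|\ge J_j\delta>m\Gamma L_j$. Let $z_1<\dots<z_s$ be the states occupied by $G$, and put $G_l:=\{i\in G:X_i>z_l\}$. Since $\mu_{r-1}(G)=0$, summation by parts gives
$$Z=\sum_{l=1}^{s-1}(z_{l+1}-z_l)\,\mu_{r-1}(G_l).$$
Some term has modulus greater than $\Gamma L_j$. For that $l$,
$$z_{l+1}-z_l>L_j,\qquad \mu_{r-1}(G\setminus G_l)=-\mu_{r-1}(G_l)\ne0.$$

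Each jump changes the distance between two paths by at most one, so $G$ is still $L_j$-isolated. Hence $G_l$ and $G\setminus G_l$ are both $L_j$-isolated, and both have order at most $r-1$. Keep the smaller of the two for the next round. It has at most $|G|/2$ members.

**Step 3. Iteration.** Start with $G=I$, which is trivially isolated. Run rounds until the current group has order zero. This takes at most $k$ successful rounds. Indeed, the order falls in every round, so $n$ rounds suffice. Also, $\lfloor\log_2m\rfloor$ rounds leave a single path with some non-zero moment, and such a path has non-zero weight.

The rounds finish by time $T$. Require in addition that no further jump occurs up to time $T$. By Step 2 and Lemma A.2, the whole event has probability at least $c\epsilon^k$. On it, a group of non-zero total weight shares no state with any other path. So
$$\nu:=\sum_iw_i\,\delta_{X_i(T)}$$
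is a non-zero signed measure on $\{0,\dots,L_0\}$. It has total mass zero, and it belongs to a finite set determined by the stencil.

**Step 4. The output.** For each such $\nu$, the largest point of its support is at least $1$, and its contribution dominates $\sum_y\nu(y)y^p$ as $p\to\infty$. For all large $p$, these finitely many sums are therefore non-zero. If the weights are rational, then $\sum_y\nu(y)e^{-y}\ne0$ as well, because $e$ is transcendental.

In both cases $|WF|\ge c$ on the event of Step 3. Thus $\mathbb E|WF|^2\ge c\epsilon^k$, and (4) completes the proof. ∎

### Proof of Theorem 2.5

**Step 1. The stencil.** The classical alternating sum
$$p\mapsto\sum_{j=0}^{2n-1}(-1)^jp\big(\cos(j\pi/n)\big)$$
vanishes on the Chebyshev polynomials of degree below $n$, and equals $2n$ on the one of degree $n$. So the nodes $\cos(j\pi/n)$, $0\le j\le n$, with weights $1,-2,2,\dots,(-1)^n$, form a stencil up to the common factor $2^{n-2}(n-1)!$. We omit this factor. List the node with $j=1$ twice, with weight $-1$ each time. This gives $n+2$ paths.

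Let $\mathcal Z$ be the family of subsets of $I$ with total weight zero. We claim that their indicators span $w^\perp$. Let $u$ be orthogonal to all of them. Denote by $i_0$ the index of the node $j=0$, and by $i_1,i_1'$ the two copies of the node $j=1$.

- If $w_i=-1$, the set $\{i,i_0\}$ gives $u_i=-u_{i_0}$.
- If $w_i=1$, the set $\{i,i_1\}$ gives $u_i=u_{i_0}$.
- If $w_i=2$, the set $\{i,i_1,i_1'\}$ gives $u_i=2u_{i_0}$.
- If $w_i=-2$, then $n\geq4$ and some index has weight $2$. Pairing the two gives $u_i=-2u_{i_0}$.

So $u$ is a multiple of $w$, which proves the claim. There are therefore linear functionals $\alpha_S$ such that
$$u=\sum_{S\in\mathcal Z}\alpha_S(u)\mathbf 1_S+\frac{\langle w,u\rangle}{|w|^2}\,w\qquad\text{for all }u\in\mathbb R^I. \tag{18}$$

**Step 2. Decomposing the terminal laws.** For $g:\mathbb N\to\mathbb R$, put $\|g\|:=\sum_y(1+f(y)^2)|g(y)|$. By (15), uniformly for $\xi$ near $\theta$ and $0\le j\le n$,
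$$|\partial_\xi^jp_\xi(y)|\le C(1+y)^C(1-e^{-T})^y,\qquad|\partial_\xi\log p_\xi(y)|\le C(1+y). \tag{19}$$

Write $p_i:=p_{\theta+\epsilon a_i}$ and $u(y):=(p_i(y)-p_\theta(y))_i$. By (2), (19) and Taylor's theorem, $\|\langle w,u(\cdot)\rangle\|=O(\epsilon^n)$. For $S\in\mathcal Z$, define
$$g_S(y):=p_\theta(y)+|\mathcal Z|\,\alpha_S(u(y)).$$
Since $\sum_yu(y)=0$, each $g_S$ sums to one.

For $y\le\epsilon^{-1/2}$, the second bound in (19) gives $|u(y)|\le C\epsilon^{1/2}p_\theta(y)$. So $g_S(y)\ge0$ there when $\epsilon$ is small. By the first bound, the restriction of $g_S$ to $y>\epsilon^{-1/2}$ has norm $O(\epsilon^n)$. Removing this part and renormalising gives a probability distribution $\tilde g_S$ with $\|\tilde g_S-g_S\|=O(\epsilon^n)$.

**Step 3. The coupling.** Choose $S$ uniformly from $\mathcal Z$. Draw $Y'$ from $\tilde g_S$ and $Y''$ from $p_\theta$. Set $Y_i:=Y'$ for $i\in S$, and $Y_i:=Y''$ otherwise. Both $S$ and its complement have weight zero, so
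$$\sum_iw_if(Y_i)=0.$$

Up to an error of norm $O(\epsilon^n)$, the law $\tilde p_i$ of $Y_i$ equals $p_\theta+\sum_{S\ni i}\alpha_S(u(\cdot))$. By (18) and Step 2, $\|\tilde p_i-p_i\|=O(\epsilon^n)$.

Given the $Y_i$, draw each $X_i(T)$ from the conditional law of a maximal coupling of $\tilde p_i$ and $p_i$. Then $X_i(T)$ has law $p_i$, and
$$\mathbb E\big[(f(X_i(T))-f(Y_i))^2\big]\le2\|\tilde p_i-p_i\|=O(\epsilon^n).$$
Finally, draw each path $X_i$ conditionally on its terminal value. Each path has the required law. Since $WF=\sum_iw_i\big(f(X_i(T))-f(Y_i)\big)$, we obtain $\mathbb E|WF|^2=O(\epsilon^n)$. ∎
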